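# Averaged error bounds: a complete scale of constraint qualifications for stable duality in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every ordinal $\alpha\ge1$ we introduce a primal condition $(\mathrm{EB}_\alpha)$ on a convex perturbation function. The first is an error bound; the others allow almost feasible points to be averaged. If the space of perturbations is metrizable, stable duality holds exactly when one of these conditions does. For lower semicontinuous functions on separable Banach spaces the countable levels suffice and are Borel, and every sufficient condition defining an analytic (Souslin) set of functions implies a single one of them. In nonzero separable reflexive spaces $(\mathrm{EB}_\alpha)$ has exact Borel class $\mathbf\Pi^0_{2\alpha+1}$, and no weaker sufficient condition has a lower class. Level $n+1$ suffices, and may be needed, for semialgebraic problems in $n$ variables. Level $1$ suffices for pointwise constraints in reflexive Lebesgue spaces over a nonatomic probability space.

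## 1. Introduction

Gowda and Teboulle [12], and later Zălinescu [20], ordered by strength the constraint qualifications known at the time. In [20] the results are derived from one formula for a convex function $\Phi$ on $X\times Z$. Special attention is paid there to conditions which survive when a continuous linear form is subtracted from the objective. Such conditions give the *stable duality formula*

$$\forall x^*\in X^*:\quad \inf_{x\in X}\{\Phi(x,0)-\langle x,x^*\rangle\}=\max_{z^*\in Z^*}\{-\Phi^*(x^*,z^*)\}. \tag{1}$$

For lower semicontinuous $\Phi$, (1) is equivalent to the weak\* closedness of a projection of $\operatorname{epi}\Phi^*$ (see [8] and [7]). This dual criterion does not tell how far the primal sufficient conditions can be weakened, or how a condition found in the future will compare with the old ones.

We answer both questions by means of one scale of conditions $(\mathrm{EB}_1)\Rightarrow(\mathrm{EB}_2)\Rightarrow\cdots$, indexed by the ordinals.

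- The scale is *complete*. If $Z$ is metrizable, (1) holds if and only if some $(\mathrm{EB}_\alpha)$ holds (Theorem 3). Neither semicontinuity nor completeness of the spaces is needed. The conditions for (1) in [20, Section 4] all imply $(\mathrm{EB}_1)$ (Proposition 4).
- It is *universal* for lower semicontinuous functions on separable Banach spaces. Take any sufficient condition of the form "there is an element of a Polish space which, together with $\Phi$, passes a Borel test". Then one countable $\alpha$ serves for all problems satisfying it (Theorem 9).
- It is *optimal* in nonzero separable reflexive spaces. Each step of the scale costs exactly two steps of the Borel hierarchy, and no weaker sufficient condition avoids this cost (Theorem 10).

Section 4 shows that every countable level occurs, and locates two concrete classes of problems on the scale. Section 6 treats Fenchel-Rockafellar duality. All the results concern (1), not its single instance $x^*=0$.

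## 2. Averaged error bounds

Let $X,Z$ be real separated locally convex spaces, and let $\mathscr S_X,\mathscr S_Z$ be their sets of continuous seminorms. As in [20], $\Lambda$ stands for the proper convex functions and $\Gamma$ for the lower semicontinuous (l.s.c.) ones among them. We call $\Phi\in\Lambda(X\times Z)$ *feasible* if $\varphi=\Phi(\cdot,0)$ is proper. In Sections 2–4, $\Phi$ is feasible.

We give $H=X^*\times\mathbf R$ the weak\* topology and identify $a=(x^*,t)\in H$ with the affine function $a(x)=\langle x,x^*\rangle-t$. A *ball* is a compact convex set
$$B=B(p,r)=\{(x^*,t)\mid |x^*|\le p,\ |t|\le r\},\qquad p\in\mathscr S_X,\ r>0.$$
For such a ball and for $q\in\mathscr S_Z$ put
$$\varphi_B(x)=\inf\{\theta\varphi(u)+p(x-\theta u)+r|1-\theta|\mid\theta\ge0,\ u\in\operatorname{dom}\varphi\},$$
$$A_q=\{(x,\lambda)\in X\times\mathbf R\mid\exists z\in Z:\ \Phi(x,z)+q(z)<\lambda\}.$$
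Thus $\varphi_B$ is a Lipschitz regularization of the objective (or is identically $-\infty$). The set $A_q$ describes what can be achieved when infeasibility is penalized by $q$.

Define increasing families $\mathscr W_\alpha(B)$ of finite sets $F\subset X\times\mathbf R$ as follows:

- $F\in\mathscr W_0(B)$ if $\operatorname{conv}F$ meets $\operatorname{epi}\varphi_B$;
- for $\alpha\ge1$, $F\in\mathscr W_\alpha(B)$ if there are $\beta<\alpha$ and $q\in\mathscr S_Z$ such that $F\cup\{w\}\in\mathscr W_\beta(B)$ for all $w\in A_q$.

The *averaged error bound of order* $\alpha\ge1$ is the condition
$$(\mathrm{EB}_\alpha)\qquad \emptyset\in\mathscr W_\alpha(B)\ \text{ for every ball }B.$$
The least $\alpha$ for which it holds, if there is one, is the *level* of $\Phi$.

For example, $(\mathrm{EB}_1)$ says that for every $B$ there is $q$ with
$$\varphi_B(x)\le\Phi(x,z)+q(z)\quad\text{for all }x,z,$$
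while $(\mathrm{EB}_2)$ says that for every $B$
$$\exists q_1\ \forall w_1\in A_{q_1}\ \exists q_2\ \forall w_2\in A_{q_2}:\quad[w_1,w_2]\cap\operatorname{epi}\varphi_B\neq\emptyset .$$
Since $B$ enters only through $p$ and $r$, these conditions involve neither conjugates nor weak topologies.

On the dual side consider $E=\{a\in H\mid a\le\varphi\}=\operatorname{epi}\varphi^*$ and
$$P_q=\{a\in H\mid a(x)\le\Phi(x,z)+q(z)\ \text{for all }x,z\},\qquad P=\bigcup_qP_q .$$
The sets $P_q$ are closed convex subsets of $E$ and increase with $q$. Clearly
$$a\in P_q\ \Rightarrow\ \forall(x,\lambda)\in A_q:\ a(x)<\lambda,\qquad a\notin P_q\ \Rightarrow\ \exists(x,\lambda)\in A_q:\ a(x)>\lambda. \tag{2}$$
The inclusion $a\in P_q$ means that the convex function $h(z)=\inf_x\{\Phi(x,z)-a(x)\}$ majorizes $-q$. By the Hahn-Banach theorem this happens exactly when $-q\le z^*\le h$ for some linear form $z^*$. Hence
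$$(x^*,t)\in P_q\iff\exists z^*\in Z^*:\ |z^*|\le q,\ \Phi^*(x^*,z^*)\le t. \tag{3}$$
As $\Phi^*(x^*,z^*)\ge\varphi^*(x^*)$, *formula* (1) *is equivalent to* $E=P$.

For a closed set $L\subset H$, let $L'$ consist of those $a\in L$ which have no neighborhood in $L$ contained in a single $P_q$. Put $L^{(0)}=L$ and $L^{(\alpha+1)}=(L^{(\alpha)})'$, and take intersections at limit ordinals. These sets are closed, and they depend on $L$ monotonically and locally. We shall use two further facts:

(D1) if $L^{(\alpha)}=\emptyset$, then $L\subset P$;

(D2) if $Z$ is metrizable and $L\subset P$ is locally compact, then $L'$ is nowhere dense in $L$.

The first holds because every point of $L$ is removed at a successor step. The second is Baire's theorem, since countably many $P_q$ cover $L$.

When $Z$ is normed we write $P_M$ for $P_{M\|\cdot\|}$ and set $m(a)=\inf\{M\ge0\mid a\in P_M\}$. By (3), this is the least norm of a multiplier. The function $m$ is convex and nonincreasing in $t$, and $L'$ is the set of points near which $m|_L$ is unbounded.

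LEMMA 1. *Let $B$ be a ball and $L=E\cap B$. Then $\varphi_B(x)=\sup_{a\in L}a(x)$. For a finite set $F\subset X\times\mathbf R$ put*
$$S_F=\{a\in L\mid a(x)>\lambda\ \ \forall(x,\lambda)\in F\},\qquad C_F=\{a\in L\mid a(x)\ge\lambda\ \ \forall(x,\lambda)\in F\}.$$
*If $F\ne\emptyset$, then $C_F=\emptyset\Rightarrow F\in\mathscr W_0(B)\Rightarrow S_F=\emptyset$.*

PROOF. We use the minimax theorem [11]: for a real biaffine function on a product of convex sets, the first being compact and the function continuous on it, the maximum over the first set commutes with the infimum over the second.

Apply it to $\langle x-v,x^*\rangle-(1-\theta)t+\lambda$, where $a=(x^*,t)\in B$ and $(v,\theta,\lambda)$ runs through the convex cone generated by $\{(u,1,\lambda')\mid\varphi(u)\le\lambda'\}$. Maximizing first and then minimizing gives $\varphi_B(x)$. Minimizing first gives $a(x)$ if $a\in E$, and $-\infty$ otherwise. This proves the formula for $\varphi_B$, and the second implication follows from it.

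Let $C_F=\emptyset$. If $L=\emptyset$ then $\varphi_B=-\infty$ and there is nothing to prove. Otherwise
$$\max_{a\in L}\ \min_{(x,\lambda)\in\operatorname{conv}F}(a(x)-\lambda)<0,$$
and the minimax theorem gives $(x,\lambda)\in\operatorname{conv}F$ with $\varphi_B(x)<\lambda$. ∎

If $X$ is normed, $\varphi$ is the indicator function of a convex set $C\ni0$, and $B=B(\|\cdot\|,r)$, the lemma gives $\varphi_B(x)=\operatorname{dist}(x,C)$ for $\|x\|\le r$. This explains the name of the conditions.

## 3. The stable duality formula

The amount of averaging needed in the primal space equals the number of strata needed to make the multipliers locally bounded.

THEOREM 2. *For $\alpha\ge1$, condition $(\mathrm{EB}_\alpha)$ holds if and only if $(E\cap B)^{(\alpha)}=\emptyset$ for every ball $B$.*

PROOF. Fix $B$ and let $L=E\cap B$. We prove by induction on $\alpha$ that
$$C_F\cap L^{(\alpha)}=\emptyset\ \Rightarrow\ F\in\mathscr W_\alpha(B)\ \Rightarrow\ S_F\cap L^{(\alpha)}=\emptyset,$$
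where $F\neq\emptyset$ if $\alpha=0$. The theorem is the case $F=\emptyset$. Lemma 1 is the case $\alpha=0$, so let $\alpha\ge1$.

Suppose that $C_F\cap L^{(\alpha)}=\emptyset$. There is $\beta<\alpha$ with $C_F\cap L^{(\beta+1)}=\emptyset$; for a limit $\alpha$ this follows by compactness. Each point of the compact set $C_F\cap L^{(\beta)}$ has a neighborhood in $L^{(\beta)}$ contained in some $P_q$. So the whole set lies in one $P_q$. By (2), $C_{F\cup\{w\}}\cap L^{(\beta)}=\emptyset$ for every $w\in A_q$. The induction hypothesis gives $F\cup\{w\}\in\mathscr W_\beta(B)$, whence $F\in\mathscr W_\alpha(B)$.

Now let $F\in\mathscr W_\alpha(B)$, with $\beta$ and $q$ as in the definition. Suppose that $S_F$ meets $L^{(\alpha)}\subset L^{(\beta+1)}$. Since $S_F$ is open in $L$, there is $b\in S_F\cap L^{(\beta)}$ outside $P_q$. By (2), $b\in S_{F\cup\{w\}}$ for some $w\in A_q$. This contradicts the induction hypothesis. ∎

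In particular, the level does not change when $x^*\in X^*$ is subtracted from $\Phi$, or when the variable $x$ is translated. In finite dimensions, $(\mathrm{EB}_\alpha)$ simply means that $E^{(\alpha)}=\emptyset$.

THEOREM 3. *Let $\Phi\in\Lambda(X\times Z)$ be feasible, and let $\mathscr S\subset\mathscr S_Z$ contain a majorant of every continuous seminorm. Consider the statements:*

(i) *formula* (1) *holds;*

(ii) *for every ball $B$ and every choice of points $w_q\in A_q$, $q\in\mathscr S$, the set $\operatorname{conv}\{w_q\mid q\in\mathscr S\}$ meets $\operatorname{epi}\varphi_B$;*

(iii) *$(\mathrm{EB}_\alpha)$ holds for some ordinal $\alpha$.*

*Then* (iii) $\Rightarrow$ (i) $\Leftrightarrow$ (ii). *If $Z$ is metrizable, the three statements are equivalent. If, moreover, $X$ is separable and metrizable, $\alpha$ may be taken countable.*

PROOF. (iii) $\Rightarrow$ (i) By Theorem 2 and (D1), $E\cap B\subset P$ for every ball $B$.

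(i) $\Rightarrow$ (ii) The compact set $C_{\{w_q\}}\subset E$ misses $P_q$, and these $P_q$ cover $E$. Hence $C_F=\emptyset$ for a finite nonempty set $F$ of points $w_q$. Apply Lemma 1.

(ii) $\Rightarrow$ (i) Suppose that $a\in E\setminus P$, and take a ball $B\ni a$. By (2) there are $w_q=(x_q,\lambda_q)\in A_q$ with $a(x_q)>\lambda_q$. On their convex hull we have $\lambda<a(x)\le\varphi_B(x)$, contrary to (ii).

Let $Z$ be metrizable and assume (i). By (D2), the sets $(E\cap B)^{(\alpha)}$ decrease strictly until they are empty. Taking the supremum of the corresponding ordinals over all balls gives (iii). If $X$ is separable, the balls are compact and metrizable, so each of these chains is countable. If $X$ is also metrizable, countably many balls suffice. ∎

REMARK 1. Metrizability of $Z$ cannot be dropped. Take $X=\mathbf R$, $Z=\mathbf R^{\mathbf R}$ and $\Phi(x,z)=\sup_s\{sx-s^2/2-z(s)\}$. Each tangent $a_s=(s,s^2/2)$ of $\varphi(x)=x^2/2$ belongs to $P$, so (1) holds. A continuous seminorm $q$ depends only on a finite set $J$ of coordinates. Taking $x=s$, with $z=0$ on $J$ and $z=1$ elsewhere, shows that $a_s\notin P_q$ for $s\notin J$. Therefore the arc $L=\{a_s\mid0\le s\le1\}$ satisfies $L'=L$.

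PROPOSITION 4. *Let $Z_0=\operatorname{span}\operatorname{Pr}_Z(\operatorname{dom}\Phi)$. Suppose that for every $p\in\mathscr S_X$ there is $\lambda>0$ for which*
$$\{z\mid\exists x:\ \Phi(x,z)+p(x)\le\lambda\}\ \text{ is a neighborhood of }0\text{ in }Z_0. \tag{4}$$
*Then $(\mathrm{EB}_1)$ holds. This hypothesis follows from each of the conditions* (ii)–(vii) *of* [20, Theorem 3] *and from each of* [20, (5)–(7)]. *In particular it follows from the condition of Attouch and Brézis* [2].

PROOF. Let $B=B(p,r)$. Choose $q$ such that the set in (4) contains $\{z\in Z_0\mid q(z)\le1\}$. Take $a\in E\cap B$, $(x,z)\in\operatorname{dom}\Phi$ and $\rho>q(z)$. There is $x'$ with $\Phi(x',-z/\rho)-a(x')\le\lambda+r$. Averaging $(x,z)$ and $(x',-z/\rho)$ with weights proportional to $1$ and $\rho$ gives a point of $X\times\{0\}$. Since $a\le\varphi$, convexity yields
$$0\le\Phi(x,z)-a(x)+\rho(\lambda+r).$$
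Thus $E\cap B\subset P_{(\lambda+r)q}$, and $(\mathrm{EB}_1)$ holds.

Relation (4) follows directly from [20, (7)], which is implied by [20, (5)] and by [20, (6)]. Also, (4) is condition (i) of [20, Theorem 3] for the function $\Phi(x,z)+p(x)$. By the proof of that theorem and [20, Proposition 4], each of (ii)–(vii) implies (i). It remains to see that (ii)–(vii) pass from $\Phi$ to $\Phi+p$.

Only the property (H$x$) in (v) needs an argument. Let $\sum\theta_n(x_n,z_n,t_n)$ be a convex series in $\operatorname{epi}(\Phi+p)$, with $\sum\theta_nx_n$ Cauchy and $\sum\theta_n(z_n,t_n)=(z,t)$. Replace $t_n$ by $t_n-p(x_n)$ for $n\le N$ and apply (H$x$) to $\operatorname{epi}\Phi$. Then $x=\sum\theta_nx_n$ exists and $\Phi(x,z)\le t-p(\sum_{n\le N}\theta_nx_n)$. Let $N\to\infty$. ∎

REMARK 2. The case $\alpha=1$ of Theorem 2 is the familiar link between error bounds and bounded multipliers; for cones see Jameson [13] and Bauschke, Borwein and Li [4]. Ranks obtained by iterating Baire's theorem are classical (see Kechris and Louveau [15]). The idea of grading convex averaging by ordinals occurs, for weakly null sequences, in [1]. We know of no earlier appearance of $(\mathrm{EB}_\alpha)$ for $\alpha\ge2$.

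## 4. Computation of levels

Let $\mu:\mathbf R^n\to[0,\infty]$ be l.s.c. and finite on a dense set. Define $\Phi_\mu\in\Gamma(\mathbf R^n\times\mathbf R)$ by
$$\Phi_\mu(x,z)=\sup\{\langle x,s\rangle-|s|^2/2-z\mu(s)\mid\mu(s)<\infty\}\quad\text{if }z\ge0,$$
and $\Phi_\mu(x,z)=\infty$ if $z<0$. Put $F_0=\mathbf R^n$, let $F_{\beta+1}$ be the set of points of $F_\beta$ near which $\mu|_{F_\beta}$ is unbounded, and take intersections at limit ordinals.

LEMMA 5. *The function $\Phi_\mu$ is feasible. It satisfies* (1) *if and only if $\mu$ is finite everywhere, and it satisfies $(\mathrm{EB}_\alpha)$ if and only if $F_\alpha=\emptyset$.*

PROOF. By density, $\varphi(x)=|x|^2/2$, so $E=\{(s,t)\mid t\ge|s|^2/2\}$. Obviously $m(s,t)\le\mu(s)$ on $E$. If $(s,|s|^2/2)\in P_M$, evaluation at $x=s$ gives
$$\inf_\sigma\{\mu(\sigma)+|\sigma-s|^2/(2z)\}\le M\qquad(z>0).$$
Letting $z\downarrow0$ and using lower semicontinuity, we get $\mu(s)\le M$. Hence $m(s,|s|^2/2)=\mu(s)$, which proves the assertion about (1).

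If $\mu(s)=\infty$, then $s$ belongs to every $F_\alpha$ and no $(\mathrm{EB}_\alpha)$ holds. If $\mu$ is finite, the convex function $m$ is locally bounded on $\operatorname{int}E$. It is bounded near $(s,|s|^2/2)$ in $E$ exactly when $\mu$ is bounded near $s$. By induction, $E^{(\beta)}=\{(s,|s|^2/2)\mid s\in F_\beta\}$ for all $\beta\ge1$. ∎

If $n=1$ and $X,Z$ are nonzero normed spaces, we transfer $\Phi_\mu$ to $X\times Z$ by
$$(x,z)\mapsto\Phi_\mu(\langle x,x_0^*\rangle,\langle z,z_0^*\rangle),\qquad\|x_0^*\|=\|z_0^*\|=1. \tag{5}$$
The map $(s,t)\mapsto(sx_0^*,t)$ identifies the two sets $E$ and preserves $m$. So Lemma 5 remains valid for (5).

THEOREM 6. *Let $X,Z$ be nonzero normed spaces. Every countable ordinal $\alpha\ge1$ is the level of some $\Phi\in\Gamma(X\times Z)$.*

PROOF. Let $\mathbf R^n=K_0\supset K_1\supset\cdots$ be a transfinite chain of closed sets, continuous at limit ordinals and first empty at $\alpha$, with $K_{\beta+1}$ nowhere dense in $K_\beta$. Put
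$$\mu(s)=1/\operatorname{dist}(s,K_{\beta+1})\quad\text{for }s\in K_\beta\setminus K_{\beta+1}, \tag{6}$$
with the value $0$ if $K_{\beta+1}=\emptyset$. Near such a point $s$ we have $\mu\ge1/\operatorname{dist}(\cdot,K_{\beta+1})$, so $\mu$ is l.s.c. Moreover, $\mu|_{K_\beta}$ is locally bounded outside $K_{\beta+1}$ and is unbounded near each point of $K_{\beta+1}$. Thus $F_\beta=K_\beta$ for all $\beta\le\alpha$, and $\Phi_\mu$ has level $\alpha$.

For $n=1$ such a chain exists. Write $\alpha=1+\gamma$. Take for $K_1$ a countable closed set whose Cantor-Bendixson derivatives first vanish at $\gamma$ (an unbounded set if $\gamma$ is a nonzero limit ordinal), and continue with these derivatives. Finally apply (5). ∎

For more regular data the scale stops early.

THEOREM 7. *Let $\Phi\in\Lambda(\mathbf R^n\times\mathbf R^k)$ be feasible and definable in an o-minimal expansion of the real field; for instance, let $\Phi$ be semialgebraic. Then* (1) *is equivalent to $(\mathrm{EB}_{n+1})$. For every $n\ge1$ some semialgebraic function in $\Gamma(\mathbf R^n\times\mathbf R)$ has level $n+1$.*

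PROOF. Assume (1). The set $E$, its relative boundary $G$ and the function $m$ are definable, and $\dim G\le n$.

We claim that $E'\subset G'$. Indeed, $m$ is finite and convex on $E$, so $E'\subset G$. Let $a\in G\setminus G'$ and fix $c\in\operatorname{ri}E$. By continuity of the gauge of $E-c$, each $b\in E$ near $a$ lies on a segment $[c,b']$ with $b'\in G$ near $a$. Since $m(b)\le\max\{m(c),m(b')\}$, we get $a\notin E'$.

If $L\subset E$ is nonempty, closed and definable, then $L'$ is definable. By (D2), $L'=\overline N\setminus N$, where $N=L\setminus L'$. For nonempty definable $N$ one has $\dim(\overline N\setminus N)<\dim N$ [10, Chapter 4]. Hence $\dim L'<\dim L$. It follows that $\dim E^{(j)}\le n-j$ for $j\ge1$, and so $E^{(n+1)}=\emptyset$.

The converse is contained in Theorem 3. For sharpness, use (6) with $K_j=\mathbf R^{n-j}\times\{0\}$ for $j\le n$ and $K_{n+1}=\emptyset$. Then $\mu$, and hence $\Phi_\mu$, is semialgebraic. ∎

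Next let $(\Omega,\nu)$ be a nonatomic probability space. Let $X$ and $Z$ be Lebesgue spaces over it, with finite-dimensional values and exponents in $(1,\infty)$. A set $K\subset X\times Z$ is *decomposable* if $1_Gw+1_{\Omega\setminus G}w'\in K$ whenever $w,w'\in K$ and $G$ is measurable. Sets defined by pointwise constraints have this property.

THEOREM 8. *In these spaces, let $\Phi$ be the indicator function of a decomposable convex set $K$ meeting $X\times\{0\}$. Then* (1) *is equivalent to $(\mathrm{EB}_1)$.*

PROOF. Assume (1). We may suppose that $0\in K$. Let $C=\{x\mid(x,0)\in K\}$, and let $\xi,\zeta$ be the exponents of $X^*,Z^*$. The support functions satisfy $\sigma_K(x^*,z^*)\ge\sigma_C(x^*)\ge0$. By decomposability, both are additive on disjointly supported arguments.

For $x^*\in\operatorname{dom}\sigma_C$, call $z^*$ a multiplier of $x^*$ if $\sigma_K(x^*,z^*)=\sigma_C(x^*)$. By additivity, this holds exactly when it holds for the restrictions of $(x^*,z^*)$ to $G$ and to $\Omega\setminus G$. Let $z^*$ be a multiplier of least norm and put $\kappa(x^*)=\|z^*\|^\zeta$. Since multipliers can be restricted and pasted, $\kappa(1_Gx^*)=\|1_Gz^*\|^\zeta$. Thus $G\mapsto\kappa(1_Gx^*)$ is a finite measure, absolutely continuous with respect to $\nu$. So is $G\mapsto\sigma_C(1_Gx^*)$, whose countable additivity follows from the lower semicontinuity of $\sigma_C$.

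Suppose that $(\mathrm{EB}_1)$ fails. Then $\kappa$ is unbounded on $\{\|x^*\|\le r,\ \sigma_C(x^*)\le r\}$ for some $r$. Given $N$, take $x^*$ in this set with $\kappa(x^*)\ge2N$. Split $\Omega$ into $N$ sets of equal mass for the nonatomic measure
$$G\mapsto\nu(G)+\|1_Gx^*\|^\xi+\sigma_C(1_Gx^*),$$
whose total mass is at most $1+r^\xi+r$. For one of these sets, $\kappa(1_Gx^*)\ge2$. So for each $\varepsilon>0$ there is $y^*$, supported in a set $G$, with
$$\max\{\nu(G),\|y^*\|,\sigma_C(y^*)\}\le\varepsilon,\qquad\kappa(y^*)\ge2.$$

Choose such $y_j^*$ and $G_j$ successively, with $\varepsilon_j\le2^{-j}$. By absolute continuity we can let $\varepsilon_j$ decrease so fast that $\kappa(1_{G_j'}y_j^*)\ge1$, where $G_j'=G_j\setminus\bigcup_{i>j}G_i$. The sets $G_j'$ are disjoint. The sum $y^*=\sum_j1_{G_j'}y_j^*$ satisfies $\sigma_C(y^*)\le1$, so $\kappa(y^*)$ is finite. But $\kappa(y^*)\ge\sum_j\kappa(1_{G_j'}y^*)=\infty$, a contradiction. The converse is again Theorem 3. ∎

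REMARK 3. The splitting argument in the last proof is that of Krasnosel'skii's theorem on the boundedness of superposition operators [16].

## 5. Comparison with arbitrary qualification conditions

In this section $X$ and $Z$ are separable Banach spaces and $\Gamma=\Gamma(X\times Z)$. A *qualification condition* is any set $\mathscr Q\subset\Gamma$ of feasible functions satisfying (1). We denote by $\mathscr Q_\alpha$ the one defined by $(\mathrm{EB}_\alpha)$.

Give $\Gamma$ the $\sigma$-algebra generated by the sets $\{\Phi\mid\operatorname{epi}\Phi\cap O\ne\emptyset\}$, with $O$ open. The nonempty closed subsets $C$ of a Polish space form, in this way, a standard Borel space. There are Borel maps $d_j$ such that $(d_j(C))_j$ is a dense sequence in $C$ [14, Theorems 12.6 and 12.13]. The epigraphs of members of $\Gamma$ are singled out by the Borel requirements that all midpoints $(d_i+d_j)/2$ and all points $d_i+(0,0,1)$ lie in $C$, while some $d_1-(0,0,k)$ does not. So $\Gamma$ is a standard Borel space. Its *analytic* subsets are the projections of Borel subsets of products $\Gamma\times Y$, with $Y$ Polish.

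If $X,Z$ are reflexive, we also use the Mosco topology. It is generated by the conditions that $\operatorname{epi}\Phi$ meets a norm open set, or misses a weakly compact set. It is metrizable, and conjugation is a homeomorphism for it [6]. The Borel classes $\mathbf\Sigma^0_\xi$ and $\mathbf\Pi^0_\xi$ refer to this topology. We write $2\alpha$ for the ordinal product $2\cdot\alpha$, so that $2\alpha=\alpha$ for limit $\alpha$.

THEOREM 9. (a) *For $1\le\alpha<\omega_1$ the set $\mathscr Q_\alpha$ is Borel. If $X,Z$ are reflexive, it is of class $\mathbf\Pi^0_{2\alpha+1}$.*

(b) *Every analytic qualification condition is contained in $\mathscr Q_\alpha$ for some $\alpha<\omega_1$.*

PROOF. The sets $P_k$, the derivation and (3) make sense for all $\Phi\in\Gamma$, feasible or not. Norm $H$ by $\max\{\|x^*\|,|t|\}$. For an integer $r\ge1$ let $B_r$ be the closed ball of radius $r$, and fix a metric on it inducing the weak\* topology. Fix also a countable family $\mathscr D_r$ of compact subsets of $B_r$ containing a neighborhood base at every point. We write $D^\circ$ for the interior of $D$ in $B_r$. Let $L_r=L_r(\Phi)$ be the weak\* closure of $\{a\in P\mid\|a\|<r\}$.

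*Step 1: two basic families of sets.* If $D\subset H$ is compact, then $\{\Phi\mid P_k\cap D\ne\emptyset\}$ is Borel. Indeed, write $d_j(\operatorname{epi}\Phi)=(x_j,z_j,\lambda_j)$. By compactness, $P_k$ meets $D$ exactly when, for every $N$, the system $a(x_j)\le\lambda_j+k\|z_j\|$, $j\le N$, has a solution in $D$. This is a closed condition on $d_1,\dots,d_N$.

If $U$ is open in $B_r$, then $L_r$ misses $U$ exactly when $P$ misses $U_0=\{a\in U\mid\|a\|<r\}$. Since $U_0$ is a countable union of compact sets, $\{\Phi\mid L_r\cap U=\emptyset\}$ is Borel.

In the reflexive case both sets are closed. This follows from (3) and the continuity of conjugation, because $D$ is weakly compact and $U_0$ is norm open.

*Step 2: the derived sets.* For fixed $r$ put $\mathscr N_\alpha(V)=\{\Phi\mid L_r^{(\alpha)}\cap V=\emptyset\}$. Let $V\subset B_r$ be compact, and let $V_k$ be its open $1/k$-neighborhood. By compactness, $L_r^{(\alpha+1)}$ misses $V$ if and only if $L_r^{(\alpha)}\cap V_k\subset P_k$ for some $k$. As $P_k$ is closed,
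$$\mathscr N_{\alpha+1}(V)=\bigcup_k\ \bigcap_{D\in\mathscr D_r,\ D\subset V_k}\big(\{\Phi\mid P_k\cap D\ne\emptyset\}\cup\mathscr N_\alpha(D^\circ)\big).$$
For limit $\alpha$ we have $\mathscr N_\alpha(V)=\bigcup_{\beta<\alpha}\mathscr N_{\beta+1}(V)$. For open $U$, the set $\mathscr N_\alpha(U)$ is the intersection of the sets $\mathscr N_\alpha(D)$ with $D\in\mathscr D_r$ and $D\subset U$.

By induction, all these sets are Borel. In the reflexive case the same induction gives $\mathscr N_\alpha(V)\in\mathbf\Sigma^0_{2\alpha}$ for $\alpha\ge1$, and $\mathscr N_\alpha(U)\in\mathbf\Pi^0_{2\alpha+1}$. Hence
$$\mathscr M_\alpha=\{\Phi\mid L_r^{(\alpha)}=\emptyset\text{ for all }r\}$$
is Borel, and is of class $\mathbf\Pi^0_{2\alpha+1}$ in the reflexive case.

*Step 3: proof of* (a). For feasible $\Phi$ we have $L_r\subset E\cap B_r$, so $\mathscr Q_\alpha\subset\mathscr M_\alpha$.

Let $\Phi\in\mathscr M_\alpha$. By (D1), $P\cap B_r=L_{r+1}\cap B_r$. The convex set $P$ is therefore weak\* closed, by the Krein-Šmulian theorem. From (3) and $\Phi=\Phi^{**}$ we get $P\neq\emptyset$ and $\varphi=\sup_{a\in P}a$. If $P$ contains a vertical line, then $\varphi=\infty$. Otherwise $P$ is the epigraph of a proper weak\* l.s.c. convex function whose conjugate is $\varphi$. In that case $\Phi$ is feasible and $P=E$, so $E\cap B_r\subset L_{r+1}$ and $\Phi\in\mathscr Q_\alpha$.

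Thus $\mathscr Q_\alpha$ is the set of feasible members of $\mathscr M_\alpha$. By compactness, the closed set $P$ has no vertical line exactly when for every $r$ there is an integer $j$ such that $P$ misses $\{\|x^*\|\le r\}\times\{-j\}$. This is a Borel condition by Step 1. In the reflexive case the feasible functions form an $F_\sigma$ set, because $X\times\{0\}\times\mathbf R$ is a countable union of weakly compact sets. This proves (a).

*Step 4: proof of* (b). In a well-founded tree, the rank $\rho(u)$ of a node is the supremum of $\rho(v)+1$ over its immediate successors $v$. The rank of the tree is that of its root.

Let $T_r(\Phi)$ be the tree of finite sequences $D_1\supset\dots\supset D_j$ in $\mathscr D_r$ such that
$$D_i\cap P_i=\emptyset,\qquad D_i^\circ\cap L_r\ne\emptyset\qquad(1\le i\le j).$$
By Step 1, $\Phi\mapsto T_r(\Phi)$ is Borel. An infinite branch would give, by compactness, a point of $L_r\setminus P$. Hence $T_r(\Phi)$ is well founded if $\Phi$ is feasible and satisfies (1).

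For such $\Phi$, we claim that a node whose last term satisfies $D_j^\circ\cap L_r^{(\alpha)}\ne\emptyset$ has rank at least $\alpha$; for the root take $D_0=B_r$. Indeed, for $\beta<\alpha$ the set $D_j^\circ\cap L_r^{(\beta)}$ contains a point $b\notin P_{j+1}$. Choose $D_{j+1}\subset D_j$ missing $P_{j+1}$, with $b\in D_{j+1}^\circ$. By induction the extended node has rank at least $\beta$, and the claim follows.

Let $\mathscr Q$ be an analytic qualification condition. For each $r$, $\{T_r(\Phi)\mid\Phi\in\mathscr Q\}$ is an analytic set of well-founded trees on a countable set. The ranks in such a set have a countable upper bound [14, Theorem 31.2]. Take a countable $\alpha$ exceeding these bounds for all $r$. The claim gives $\mathscr Q\subset\mathscr M_\alpha$, and Step 3 gives $\mathscr Q\subset\mathscr Q_\alpha$. ∎

One might hope to cover all problems of a given level by some other, simpler condition. The next theorem excludes this.

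THEOREM 10. *Let $X,Z$ be nonzero separable reflexive spaces, let $1\le\alpha<\omega_1$, and let $\mathscr Q$ be a qualification condition containing $\mathscr Q_\alpha$. Then every $\mathbf\Pi^0_{2\alpha+1}$ subset of $2^{\mathbf N}$ is the preimage of $\mathscr Q$ under a continuous map. In particular, $\mathscr Q$ is not of class $\mathbf\Sigma^0_{2\alpha+1}$, and $\mathscr Q_\alpha$ is $\mathbf\Pi^0_{2\alpha+1}$-complete.*

PROOF. We regard nonempty trees on $\mathbf N$ as points of $2^{\mathbf N^{<\mathbf N}}$. Say that a continuous map $\tau\mapsto T_\tau$ *represents* $A\subset2^{\mathbf N}$ if $T_\tau$ is well founded exactly for $\tau\in A$.

*Step 1.* We show that $\mathbf\Pi^0_{2\beta+1}$ sets can be represented with ranks $\le\omega\beta$, and $\mathbf\Sigma^0_{2\beta}$ sets ($\beta\ge1$) with ranks $<\omega\beta$.

For closed $A$, let $T_\tau$ consist of the root and all sequences whose first term $k$ is such that the cylinder determined by $\tau|k$ misses $A$. This represents $A$ with rank $0$.

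Given trees $T_0,T_1,\dots$, attach them below a new root. The resulting tree is well founded exactly when all $T_i$ are, and then has rank $\sup_i(\rho(T_i)+1)$. This handles countable intersections.

For countable unions, form the tree whose nodes of length $n$ are the tuples $(v_0,\dots,v_{n-1})$ with $v_i\in T_i$ of length $n-i$, ordered by extension of each coordinate, and code it as a tree on $\mathbf N$. It is well founded exactly when some $T_i$ is, and then has rank at most $\rho(T_i)+i$.

Both operations are continuous. Every $\mathbf\Sigma^0_{2\beta}$ set is a countable union of sets in classes $\mathbf\Pi^0_{2\gamma+1}$ with $\gamma<\beta$, so the assertion follows by induction.

*Step 2.* Put $I_\emptyset=\mathbf R$ and $I_{(j)}=(2j,2j+1)$. For $u\ne\emptyset$ choose disjoint nonempty open intervals $I_{(u,i)}$, $i\in\mathbf N$, of length at most $2^{-|u|}$ and with closures in $I_u$. For a tree $T$ let
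$$\mu_T(s)=\sup\{|u|\mid u\in T,\ s\in I_u\}.$$
This function is jointly l.s.c. in $(T,s)$, and continuous in $T$ for fixed $s$. It is finite on a dense set, since a given interval cannot be covered by the disjoint open intervals of a sufficiently late generation. It takes the value $\infty$ exactly when $T$ has an infinite branch.

For $z>0$,
$$\Phi_{\mu_T}(x,z)=x^2/2-\inf_s\{(x-s)^2/2+z\mu_T(s)\}.$$
The infimum is upper semicontinuous in $T$, as an infimum of continuous functions. It is l.s.c. in $T$ by joint lower semicontinuity and coercivity. For $z\le0$ the value of $\Phi_{\mu_T}$ does not depend on $T$.

Pointwise convergence of convex functions on $\mathbf R^2$ to a l.s.c. function whose domain has interior points implies epi-convergence [18, Theorem 7.17]. Composition with a continuous linear surjection onto $\mathbf R^2$ turns epi-convergence into Mosco convergence. Hence the function $\Phi_T\in\Gamma$ obtained from $\Phi_{\mu_T}$ by (5) depends continuously on $T$.

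*Step 3.* Let $T$ be well founded, and let $u(s)$ be the longest $u\in T$ with $s\in I_u$. For the sets $F_\beta$ associated with $\mu_T$, we claim that
$$s\in F_\beta\ \Rightarrow\ \rho(u(s))\ge\omega\beta.$$
Only the successor step needs proof. Let $s\in F_\beta$ and $\rho(u(s))=\omega\beta+k$ with $k$ finite. For $\sigma\in F_\beta\cap I_{u(s)}$, the node $u(\sigma)$ extends $u(s)$ and has rank at least $\omega\beta$. So $\mu_T(\sigma)\le\mu_T(s)+k$, and $s\notin F_{\beta+1}$. This proves the claim. Consequently $\rho(T)<\omega\alpha$ implies $F_\alpha=\emptyset$.

Now let $A=\bigcap_jA_j$ with $A_j\in\mathbf\Sigma^0_{2\alpha}$. Represent each $A_j$ with ranks $<\omega\alpha$, and let $T_\tau$ be obtained by attaching these trees below a root. If $\tau\notin A$, then $\Phi_{T_\tau}$ violates (1), by Lemma 5.

Let $\tau\in A$. Near any point of $\mathbf R$, the function $\mu_{T_\tau}$ coincides with the function of the subtree formed by the root and one attached tree. That subtree has rank $<\omega\alpha$. Since the sets $F_\beta$ are determined locally, $F_\alpha=\emptyset$, and so $\Phi_{T_\tau}\in\mathscr Q_\alpha$. Therefore $A=\{\tau\mid\Phi_{T_\tau}\in\mathscr Q\}$. ∎

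REMARK 4. The use of the boundedness theorem in Theorem 9 is a standard device of descriptive set theory. Step 1 of the last proof is a known computation, included for completeness; see Stern [19] and, for derived sets, Cenzer and Mauldin [9].

REMARK 5. By Theorem 9, a class of problems is covered by an analytic qualification condition exactly when its levels have a countable bound. By Theorem 6, the class of all problems satisfying (1) has no such bound when $X$ and $Z$ are nonzero. There is no conflict with exact finite-dimensional criteria such as that of Liu and Pataki [17], whose certificates witness the *failure* of closedness.

## 6. Fenchel-Rockafellar duality

Let $Y$ be a normed space, $f\in\Lambda(X)$, $g\in\Lambda(Y)$ and $A\in\mathscr L(X,Y)$, and suppose that $\varphi=f+g\circ A$ is proper. The level of $(f,g,A)$ is that of $\Phi(x,y)=f(x)+g(Ax-y)$. For this function, (1) becomes
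$$\forall x^*\in X^*:\quad\varphi^*(x^*)=\min\{f^*(x^*-A^*y^*)+g^*(y^*)\mid y^*\in Y^*\}. \tag{7}$$

THEOREM 11. (a) *Formula* (7) *holds if and only if the following is true. For every ball $B$ and all sequences $(x_n)$, $(y_n)$, $(\lambda_n)$ with*
$$f(x_n)+g(y_n)+n\|Ax_n-y_n\|<\lambda_n,$$
*some finite convex combination satisfies $\varphi_B(\sum\theta_nx_n)\le\sum\theta_n\lambda_n$.*

(b) *Let $X,Y$ be separable Banach spaces, and give $\mathscr L(X,Y)$ the Borel structure of the strong operator topology. On every analytic subset of $\Gamma(X)\times\Gamma(Y)\times\mathscr L(X,Y)$ consisting of triples with $\varphi$ proper and satisfying* (7), *the level has a countable upper bound.*

(c) *Every countable level occurs with $X=Y=\mathbf R^2$, $A=\mathrm{Id}$ and $f,g$ l.s.c.*

PROOF. Part (a) is Theorem 3 with $\mathscr S=\{n\|\cdot\|\mid n\ge1\}$.

For (b), observe that $\operatorname{epi}\Phi$ is the image of $\operatorname{epi}f\times\operatorname{epi}g$ under $(x,\lambda,y,\lambda')\mapsto(x,Ax-y,\lambda+\lambda')$. Applying this map to the selections $d_i,d_j$ gives a dense sequence in $\operatorname{epi}\Phi$ depending in a Borel way on $(f,g,A)$. Hence $(f,g,A)\mapsto\Phi$ is Borel. It carries analytic sets to analytic sets, and Theorem 9 applies.

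For (c), take $f=\Phi_\mu$ with $\mu$ as in Theorem 6, and let $g$ be the indicator function of $\mathbf R\times\{0\}$. Then $E=\{(s,\sigma,t)\mid t\ge s^2/2\}$. The number $m(s,\sigma,t)$ is the least $M\ge0$ such that $sx_1+\sigma x_2-t\le f(x)+M|x_2|$ for all $x$. It differs by at most $|\sigma|$ from the number $m(s,t)$ associated with $\Phi_\mu$. So the derived sets are those of $\Phi_\mu$ multiplied by $\mathbf R$, and the levels agree. ∎

For cones the criterion takes a particularly short form. Here $C^-=\{x^*\mid x^*\le0\text{ on }C\}$.

COROLLARY 12. *Let $C,D$ be convex cones containing $0$ in a normed space. Then $(C\cap D)^-=C^-+D^-$ if and only if*
$$(x_n)\subset C,\ \ \operatorname{dist}(x_n,D)\to0\quad\Longrightarrow\quad\operatorname{dist}\big(\operatorname{conv}\{x_n\mid n\ge1\},\,C\cap D\big)=0.$$

PROOF. Take for $f,g$ the indicator functions of $C,D$, and $A=\mathrm{Id}$. Then (7) is the stated equality, and $\varphi_B=\operatorname{dist}(\cdot,C\cap D)$ for $B=B(\|\cdot\|,1)$.

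If (7) holds and $\varepsilon>0$, pass to a subsequence with $n\operatorname{dist}(x_n,D)<\varepsilon$ and apply Theorem 11(a) with $\lambda_n=\varepsilon$.

If $x^*\in(C\cap D)^-\setminus(C^-+D^-)$, then $(x^*,0)\notin P$. So there are $x_n\in C$ with $\langle x_n,x^*\rangle>n\operatorname{dist}(x_n,D)$. Rescale them so that $\langle x_n,x^*\rangle=1$. Then $\operatorname{dist}(x_n,D)\to0$, while their convex hull stays at distance at least $1/\|x^*\|$ from $C\cap D$. ∎

REMARK 6. For cones, $(\mathrm{EB}_1)$ is linear regularity, that is, the same implication with the conclusion $\operatorname{dist}(x_n,C\cap D)\to0$. Bauschke, Borwein and Tseng [5] showed that it is not necessary for the polar formula; in our terms their example has level greater than $1$. The earlier results closest to Corollary 12 are the characterizations by weak normality of Jameson [13] and of Bakan, Deutsch and Li [3]. The corollary replaces the weak topology in those results by convex combinations and the norm.
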